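# A Polynomial-Size Convex Relaxation of Unit Commitment on Planar Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fattahi, Ashraphijuo, Lavaei and Atamtürk sought a tight convex model of polynomial size for the unit commitment (UC) problem. This paper constructs a model of arbitrarily small gap for DC power flow on planar networks with uniformly bounded device data, where nodal imbalances are allowed at a price. For every fixed $\varepsilon>0$, the problem with $n$ buses and $T$ periods has a linear relaxation of size $Tn^{O(1)}$ and gap at most $\varepsilon nT$. Its solution yields a schedule that satisfies Kirchhoff's voltage law, all line limits and all generator constraints exactly. When the average demand and the energy prices are bounded away from zero, this is a polynomial-time approximation scheme. No bound on the treewidth or the horizon is needed, but the exponent is far too large for practical use. The model couples distant parts of the grid, and such coupling is shown to be necessary. On a family of two-period planar instances, the semidefinite relaxation with all valid quadratic inequalities supported within a radius of order $\sqrt n$ misses a constant fraction of the bound obtained by multiplying distant constraints.**

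## Nomenclature

**A. Constants**

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of buses and periods |
| $d_{v;t}$, $\lambda$ | Demand and imbalance price |
| $\chi_e$, $F_e$, $\ell_e$ | Reactance, rating and angle limit of line $e$ |
| $\beta$ | Bound on the device data |

**B. Sets and variables**

| Symbol | Meaning |
|---|---|
| $G=(V,E)$ | Transmission network |
| $\mathcal U_i$ | Feasible schedules of unit $i$ |
| $x_{i;t}$, $p_{i;t}$ | Status and output of unit $i$ |
| $\theta_{v;t}$, $f_{vu;t}$, $s_{v;t}$ | Angle, flow and imbalance |

## I. Introduction

The unit commitment (UC) problem decides which generators run in each period and how much they produce. Its nonconvexities belong to individual units, but the network ties them together, since a change of injection at one bus can alter every flow. Fattahi *et al.* [1] aimed for a single polynomial-size convex model that is tight on realistic grids. They strengthened a semidefinite program (SDP) with the products of all pairs of linear constraints and found it exact on most of their benchmarks. They also asked whether the products involving distant devices are needed. This paper gives worst-case answers to both questions for planar grids.

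### A. Related Works

Guan *et al.* [2] give compact exact formulations for a single unit. Madani *et al.* [3] develop a scalable conic relaxation for whole networks and evaluate it numerically. Dvijotham *et al.* [4] and Khonji *et al.* [5] obtain approximation schemes for power flow with discrete decisions on trees. The closest result is due to Bienstock and Muñoz [6], who construct polynomial-size linear programs (LPs) for networks of bounded treewidth, with a tolerance in both cost and feasibility.

Outside power systems, Baker [7] approximates planar problems by cutting the graph into independent parts, and Arora [8] connects the parts of a Euclidean instance through a few portals. Cohen-Addad *et al.* [9] and Chang *et al.* [10] embed planar metrics, with small expected distortion, into graphs of polylogarithmic treewidth. Le [11] recently reached logarithmic treewidth.

These results leave the following obstacles:

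- A planar grid can have treewidth of order $\sqrt n$, and then the LP of [6] is exponential in $\sqrt n$.
- Parts solved independently disagree on angles, so reconnecting them overloads lines.
- Small expected distortion does not enforce every line limit. Moreover, $\log n$ angles recorded to polynomial precision have $n^{\Theta(\log n)}$ joint values.

### B. Contributions

Theorem 1 gives a polynomial-size relaxation with arbitrarily small gap per bus and period, for every planar DC network with bounded data and priced imbalances. The relaxation permits any congestion pattern and any horizon. It rests on Theorem 2, which concerns Lipschitz functions on planar graphs: after a small fraction of the buses is set aside, the line limits can be certified through interfaces of only $O(\log n)$ *bits*. Theorem 3 shows that distant products can account for a constant fraction of the total cost, already with two periods.

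Several ingredients are borrowed. Portals on shortest paths come from Thorup [12], and setting vertices aside to preserve all remaining distances comes from Ramsey-type embeddings [13]. Lemma 1 is a variant of the cop decompositions of [10], [14], [15]. The recursion that balances both the contents and the boundary of a part is standard; see [10]. The main new steps are a separator lemma for nested clusters (Lemma 2) and an accounting that avoids a loss for each length scale. The example in Section IV adapts the two-well rigidity of Ball and James [16].

**Notations:** The constants in $O(\cdot)$ depend only on $\beta$ and the accuracy parameter. Throughout, $n\ge2$, and a set of buses is called connected if it induces a connected subgraph.

## II. Problem Formulation

The units are those of [1]. A schedule in $\mathcal U_i$ has binary statuses and satisfies $p_{i;\min}x_{i;t}\le p_{i;t}\le p_{i;\max}x_{i;t}$. It obeys minimum up and down times, a ramp limit between consecutive on-periods, and an output limit at start-up and shut-down. Units are off at times $0$ and $T+1$. The problem is

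$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,t}\big(a_ip_{i;t}^2+b_ip_{i;t}+c_ix_{i;t}\big)+\sum_i\sum_{t=0}^Tc_i'(x_{i;t+1}-x_{i;t})^2+\lambda\sum_{v,t}s_{v;t}\\
\text{subject to}\quad&(x_i,p_i)\in\mathcal U_i,\\
&\Big|d_{v;t}+\sum_{u:\,uv\in E}f_{vu;t}-\sum_{i\text{ at }v}p_{i;t}\Big|\le s_{v;t},\\
&f_{vu;t}=(\theta_{v;t}-\theta_{u;t})/\chi_{uv},\qquad |f_{vu;t}|\le F_{uv}.
\end{aligned}\tag{1}
$$

Its optimal value is denoted by OPT.

**Assumption 1.** *The network is connected and planar. Bus degrees, numbers of units per bus, and minimum up and down times are at most $\beta$. Reactances, ratings and ramp limits lie in $[1/\beta,\beta]$. Demands, output bounds, cost coefficients and $\lambda$ lie in $[0,\beta]$. The start-up and shut-down limit of each unit is at least its minimum output.*

**Remark 1.** *Problem (1) differs from the model of [1] in pricing imbalances, as is also done in [17]. Some allowance of this kind is necessary. With exact balance, feasibility on a path with fixed-output units already contains the subset-sum problem.*

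The line limits are equivalent to $|\theta_{u;t}-\theta_{v;t}|\le\ell_{uv}$, where $\ell_e=\chi_eF_e$. Rescale the angles so that $\max_e\ell_e=1/2$. Then $\ell_{\min}\ge1/(2\beta^4)$. Let dist be the shortest-path metric with lengths $\ell_e$. An angle vector is feasible exactly when it is 1-Lipschitz for dist.

## III. Convex Relaxation of the UC Problem

This section states the results and defines the relaxation. The proofs are in the Appendix.

### A. Main Result

**Theorem 1.** *For every $\varepsilon>0$ and $\beta$ there is a constant $k$ such that every instance satisfying Assumption 1 has an LP relaxation with the following properties.*

1. *It has at most $Tn^k$ variables and constraints. Demands, unit data and costs enter only its objective.*
2. *Its optimal value LP satisfies $\mathrm{LP}\le\mathrm{OPT}$.*
3. *An optimal solution can be converted into a feasible solution of (1) of cost at most $\mathrm{LP}+\varepsilon nT$.*

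*For fixed $\varepsilon$ and $\beta$, the construction and the conversion take expected polynomial time.*

**Corollary 1.** *Suppose in addition that all $b_i$, the price $\lambda$, and the average demand per bus and period are at least $1/\beta$. Then, for each fixed $\varepsilon$, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in expected polynomial time.*

### B. Certifying the Line Limits

Fix $\eta\in(0,1)$ and put $\gamma=\eta\ell_{\min}/2$. A *probe* $q$ has a site $v_q\in V$ and a level $j_q\ge0$. It records the angle at its site to precision $\gamma2^{j_q}$. Each bus is itself a probe of level 0.

A *probe tree* is a tree whose nodes are sets of probes, called *bags*. The bags containing any one probe form a subtree, and one reference probe belongs to all bags. A *state* of a bag assigns values $z_q\in\gamma2^{j_q}\mathbb Z$ to its probes, with value 0 at the reference, such that

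$$|z_q-z_{q'}|\le\operatorname{dist}(v_q,v_{q'})+\gamma(2^{j_q}+2^{j_{q'}})\tag{2}$$

for all $q,q'$ in the bag. Rounding a feasible angle vector, shifted to vanish at the reference, gives a state of every bag.

**Theorem 2.** *Under Assumption 1, there are a probe tree and a set $V^*$ of at least $(1-\eta)n$ buses such that:*

1. *there are $n^{O(1)}$ bags, each with $n^{O(1)}$ states;*
2. *each bus of $V^*$ lies in a bag together with all its neighbors;*
3. *if $z$ restricts to a state of every bag, then $|z_a-z_b|\le(1+\eta)\operatorname{dist}(a,b)$ for all $a,b\in V^*$.*

*They can be constructed in expected polynomial time.*

### C. The Linear Program

There is a constant $\tau=\tau(\beta)$ within which a unit can pass from any feasible schedule to any other. It ramps down, completes its minimum up time and stays off for its minimum down time. If necessary, it then restarts, completes its minimum up time and ramps to the required output. Call this operation *splicing*.

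Divide the horizon into windows of between $\lceil\tau/\eta\rceil$ and $2\lceil\tau/\eta\rceil$ periods. A shorter horizon forms one window. Charge the switching cost between $t$ and $t+1$ to period $\max(t,1)$. For a window $W$, let $g_v^W(y)$ be the least cost charged to bus $v$ during $W$, over all feasible schedules of its units, when its net outflows are $y=(y_t)_{t\in W}$. This cost includes imbalances.

For each window $W$ and bag $B$, the variables of the LP form a probability distribution $\mu_{W,B}$ on the $W$-indexed tuples of states of $B$. The constraints require adjacent bags to have equal marginals on their common probes. For $v\in V^*$, a bag from Theorem 2(2) determines estimated outflows $\hat y_v$, computed with $z$ in place of $\theta$. The objective is

$$\sum_W\sum_{v\in V^*}\Big(\mathbb E_\mu\, g_v^W(\hat y_v)-\lambda\beta^2\eta|W|\Big).\tag{3}$$

## IV. Case Study: Distant Constraints

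Write (1) in the variables $(x,p,s,f)$, with Kirchhoff's voltage law as linear equations in $f$. A *lifted point* is a linear functional $\tilde{\mathbb E}$ on quadratic polynomials with $\tilde{\mathbb E}1=1$. It must be nonnegative on squares and on the slacks of the linear inequalities. It must vanish on each $x_{i;t}^2-x_{i;t}$ and on all multiples of the linear equations. Two relaxations minimize the cost over lifted points:

- The **strengthened SDP** of [1] also requires nonnegativity on the product of every two slacks.
- The **local SDP of radius $r$** instead imposes every quadratic inequality that is valid for (1) and involves only the buses within $r$ hops of one bus and their incident lines.

The local SDP keeps the full semidefinite matrix and all products of nearby constraints.

**Remark 2.** *The strengthened SDP does not itself satisfy Theorem 1. Take $T=\lambda=1$ and a path with unit ratings. Give each bus demand 9 and three free units of output 0 or 6. Then $\mathrm{OPT}\ge n$. The moments $\tilde{\mathbb E}x_i=1/2$ and $\tilde{\mathbb E}x_ix_{i'}=1/8$ within a bus, with independent buses and $f=s=0$, have cost zero.*

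Consider a cylindrical grid with $18L$ columns and $L$ rows of cells. Add the rising diagonal to each cell, and subdivide every side and diagonal by a *middle bus*. All reactances are 1. The lower half of each diagonal has rating 2, and all other lines have rating 1. Let $T=\lambda=2$. Each grid bus has demand 7 and a unit with range $[0,14]$ and marginal cost 1. The middle buses of vertical sides have demand 2 in period 1.

Going around the cylinder, two *active* bands of width $6L$ alternate with two *passive* bands of width $3L$.

- In an active band, the middle buses of horizontal sides have demand 2 in period 2. Each diagonal bus has demand 3 in both periods and a unit with output 0 or 6 and switching cost 6.
- In a passive band, each diagonal bus has demand 3 in period 1.

All other demands and costs are zero, and the intertemporal constraints are slack. The instance satisfies Assumption 1. Both $n$ and the total demand $\mathcal D$ are of order $L^2$.

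**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all large $L$, the local SDP of radius $L/2$ has value at most $\mathcal D$. The strengthened SDP, and hence OPT, has value at least $(1+c_0)\mathcal D$.*

## V. Conclusion and Future Works

On planar DC networks with bounded data and priced imbalances, multi-period UC has a polynomial-size convex model with arbitrarily small gap per bus and period. Local quadratic inequalities cannot provide this guarantee, even together with a global semidefinite constraint. The construction settles existence only, since its exponent grows very quickly with $\beta$ and $1/\varepsilon$. It remains open whether the exponent can be made independent of $\varepsilon$, and whether the result extends to AC models with hard thermal limits.

## References

[1] S. Fattahi, M. Ashraphijuo, J. Lavaei, A. Atamtürk, Conic relaxations of the unit commitment problem, Energy 134 (2017).

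[2] Y. Guan, K. Pan, K. Zhou, Polynomial time algorithms and extended formulations for unit commitment problems, arXiv:1608.00042.

[3] R. Madani, A. Atamtürk, A. Davoudi, A scalable semidefinite relaxation approach to grid scheduling, arXiv:1707.03541.

[4] K. Dvijotham, P. Van Hentenryck, M. Chertkov, S. Misra, M. Vuffray, Graphical models for optimal power flow, arXiv:1606.06512.

[5] M. Khonji, C.-K. Chau, K. Elbassioni, Combinatorial optimization of AC optimal power flow with discrete demands in radial networks, arXiv:1709.08431.

[6] D. Bienstock, G. Muñoz, LP formulations for mixed-integer polynomial optimization problems, arXiv:1501.00288.

[7] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994).

[8] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998).

[9] V. Cohen-Addad, H. Le, M. Pilipczuk, M. Pilipczuk, Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1, FOCS 2023.

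[10] H.-C. Chang, V. Cohen-Addad, J. Conroy, H. Le, M. Pilipczuk, M. Pilipczuk, Embedding planar graphs into graphs of treewidth $O(\log^3n)$, arXiv:2411.00216.

[11] H. Le, Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$, arXiv:2611.31072.

[12] M. Thorup, Compact oracles for reachability and approximate distances in planar digraphs, J. ACM 51 (2004).

[13] A. Filtser, H. Le, Clan embeddings into trees, and low treewidth graphs, STOC 2021.

[14] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar, Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs, SIAM J. Comput. 48 (2019).

[15] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than, Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more, SODA 2024.

[16] J. M. Ball, R. D. James, Fine phase mixtures as minimizers of energy, Arch. Rational Mech. Anal. 100 (1987).

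[17] R. Parker, C. Coffrin, Managing power balance and reserve feasibility in the AC unit commitment problem, arXiv:2404.00200.

[18] H. N. Djidjev, Partitioning planar graphs with vertex costs: algorithms and applications, Algorithmica 28 (2000).

[19] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934).

## Appendix

Put $r=100/\eta$ and $\Lambda=3r+10$. Fix an integer $c$ with $2^c>16\Lambda$, and let $J=\lceil\log_2n\rceil$. All distances are at most $2^J$.

### A. Hubs at One Scale

**Lemma 1.** *Let $\rho\ge1$. There are a random set of cut lines and a random family of hubs $h$, each with a site $v_h$ and a region $R_h\subseteq V$, with the following properties.*

1. *Each bus of $R_h$ is joined to $v_h$ inside $R_h$ by a path of length at most $\Lambda\rho$.*
2. *Any buses $a,b$ at distance at most $3r\rho$ lie in a common region $R_h$ with $\operatorname{dist}(a,v_h)+\operatorname{dist}(v_h,b)\le\operatorname{dist}(a,b)+20\rho$.*
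3. *After the cut lines are deleted, each component meets $O(1)$ regions and has dist-diameter at most $2(\Lambda+1)\rho$.*
4. *Line $e$ is cut with probability $O(\ell_e/\rho)$. Moreover, fix a bus. In each region containing it, choose a walk of length at most $2\Lambda\rho$ as a function of $(v_h,R_h)$. These walks contain $O(1)$ cut lines in expectation.*

*Properties 1–3 hold for every outcome.*

*Proof.* Buses are removed in *steps*. Each step has a *domain*, which is a component of the remaining graph, and a *source* set. It draws a fresh uniform $\xi\in[\rho,2\rho]$ and removes the buses of the domain within distance $\xi$ of the source. Distance is measured along paths that stay in the domain until they reach the source.

Define a procedure $\mathrm{Carve}(D;Q_1,\dots,Q_m)$. Here $D$ is a component of the remaining graph. The $Q_i$ are disjoint connected sets of removed buses, adjacent to each other and to $D$. Within this call, a component is *full* if it is adjacent to every $Q_i$.

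- Choose a bus of $D$ and shortest paths in $D$ from it to a neighbor of each $Q_i$. The bus and these paths form a *skeleton*. Perform a step with domain $D$ and the skeleton as source, and let $Y$ be the removed set.
- While $D-Y$ has a full component $D'$, put $Y'=\mathrm{Carve}(D';Q_1,\dots,Q_m,Y)$. Perform a step with source $Y'$ in each full component of $D'-Y'$. Add to $Y$ everything removed in this iteration.
- Return $Y$.

The set $Y$ is connected and adjacent to every $Q_i$, and on return $D-Y$ has no full component. The sets $Q_1,\dots,Q_m,Y,D'$ form a $K_{m+2}$ minor. Planarity therefore permits iterations only for $m\le2$, so all calls have $m\le3$. The call $\mathrm{Carve}(V)$ removes every bus.

On each skeleton path, choose sites at mutual distance at least $\rho$ along the path, with every bus of the path within $2\rho$ of a site. The region of a site is its ball of radius $\Lambda\rho$ in the domain of its skeleton. This gives property 1.

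Suppose that $v$ is removed from domain $D_v$ during a call with $m$ arguments $Q_i$. We claim that some skeleton has a domain containing $D_v$ and is within $2(4-m)\rho$ of $v$ in that domain. This is clear for the first step, and holds for subcalls by downward induction on $m$. If the source is $Y'$, then $v$ is within $2\rho$ of some $y\in Y'$ adjacent to $D_v$. Since $D_v\subseteq D_y$, the skeleton for $y$ also serves $v$. Now apply the claim to the first removed bus of a shortest $a$–$b$ path. The whole path lies in the domain of a site and passes within $10\rho$ of it there. This gives property 2.

Call a step *near* $a$ if its domain contains $a$ and its source is within $(\Lambda+2)\rho$ of $a$, measured as above. We claim that only $O(1)$ steps are near $a$. Within one call, number the iterations for which $a\in D'$. Let $\delta_k$ be the distance in $D'$ from $a$ to $Y'$ in iteration $k$. If this iteration contains a step near $a$, then $\delta_k\le(\Lambda+2)\rho$.

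If iteration $k+1$ exists, the component of $a$ underwent a step with source $Y'$. Since lines have length at most $\rho/2$, a path of length at most $\delta_k-\rho/2$ then joins $a$ to $Y$ through the next $D'$. If iteration $k+2$ also exists, the next set $Y'$ leaves $a$ in a full component, which cannot be adjacent to $Y$. That set must meet the path, so $\delta_{k+1}\le\delta_k-\rho/2$. Hence $O(\Lambda)$ iterations of a call contain steps near $a$. The recursion has depth four, which proves the claim. Skeleton paths are shortest in their domains, so only $O(1)$ sites are within $(\Lambda+2)\rho$ of $a$ in their own domains.

After all steps, enlarge each $R_h$ to the ball $R_h^+$ in the same domain with an independent uniform radius in $[\Lambda\rho,(\Lambda+1)\rho]$. Cut every line whose ends were removed in different steps. Also cut every line in the domain of a hub $h$ with exactly one end in $R_h^+$. Each resulting component is contained in, or disjoint from, each $R_h^+$. This gives property 3.

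A step separates the ends of $e$ with conditional probability at most $\ell_e/\rho$, and only if it is near both ends. The same bound holds for each of the $O(1)$ relevant radii. The argument remains valid for lines inside a domain if we condition on the history up to the choice of its skeleton. The walks in property 4 are fixed at those times, and there are $O(1)$ of them. ∎

### B. Separating Nested Clusters

Consider partitions $\mathcal C_0,\dots,\mathcal C_{J+1}=\{V\}$ into connected *clusters*, each partition refining the next. Clusters of different levels are regarded as distinct. A set of clusters is *closed* if it contains all ancestors of its members.

A *link* is a pair $(e,i)$ of a line and a level. Its *ends* are the level-$i$ clusters containing the ends of $e$. Its *span* $\operatorname{sp}(e,i)$ is the number of levels $j\ge i$ at which the ends of $e$ lie in different clusters.

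**Lemma 2.** *Take a multiset of links with weights $w\in(0,1]$, put $K=\sum w\operatorname{sp}^3$, and let $\nu$ be a probability measure on $V$. There are a closed set $S$ of $O(\sqrt K+J)$ clusters, including $V$, and disjoint sets of buses called pieces, such that:*

1. *every cluster outside $S$ lies in a piece, and every piece has measure at most $1/16$;*
2. *the links whose ends are outside $S$ and in different pieces have total weight $O(\sqrt K)$, and each of them has weight less than 1.*

*Proof.* It suffices to obtain $1/2$ in place of $1/16$. One then repeats with $\nu$ restricted to each piece that is still too large, unites the sets $S$, and intersects the pieces. This takes $O(1)$ applications. By a small perturbation, assume that no set has measure exactly $1/2$.

*Rings.* Call a cluster $C$ *central* if no component of $G-C$ has measure above $1/2$. The central clusters form a closed set, with at most one per level. Indeed, let $C,C'$ be disjoint, and let $Q$ be the component of $G-C$ containing $C'$. Then $V-Q$ is connected and avoids $C'$, and one of $Q$ and $V-Q$ has measure above $1/2$.

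For noncentral $C$, let $\hat C$ be the complement of the large component of $G-C$. Both $\hat C$ and its complement are connected, and every line leaving $\hat C$ starts in $C$. The sets $\hat C$ are nested or disjoint. To see this, note that $C'\subseteq\hat C$ implies $\hat C'\subseteq\hat C$. If instead each cluster lies in the large component left by the other, the two sets are disjoint. Order the noncentral clusters by inclusion of these sets, breaking ties by level, and write $\preceq$ for this order.

Draw disjoint closed curves on the sphere, called *rings*, nested according to $\preceq$. The ring of $C$ encloses $\hat C$, crosses each line leaving $\hat C$ once, and crosses no other line. Such curves are obtained from the inside out: thicken $G[\hat C]$ together with the disks already drawn in it, and take the boundary that faces the connected complement.

*A planar graph with small costs.* The *load* of a crossing of line $e$ with a level-$j$ ring is the total weight of the links $(e,i)$ with $i\le j$. The crossing is *heavy* if its load is at least 1. In that case, let $i_e$ be the least level at which this cumulative weight reaches 1.

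A ring of total load $A<1$ is *thin*. It forms one arc, of cost $A$. Divide any other ring into $O(A)$ arcs of two types:

- an arc with a single crossing, which is heavy, costs $2+\operatorname{sp}(e,i_e)$;
- an arc with no heavy crossing and total load below 2 costs 2.

A link contributes to at most twice as many crossings as its span, so the loads sum to at most $2K$. Line $e$ has at most $2\operatorname{sp}(e,i_e)$ heavy crossings, and if it has any, its links contribute at least $\operatorname{sp}(e,i_e)^3$ to $K$. Hence the squared costs sum to $O(K)$.

Let $\Gamma$ have the arcs as vertices. Two arcs are adjacent if they are consecutive on a ring or contain consecutive crossings of a line. This graph is planar.

Call a connected subgraph of $\Gamma$ *large* if the rings entirely contained in it together enclose measure above $1/2$. Any two large subgraphs intersect. They contain rings $C'\preceq C$, one in each. The subgraph containing $C'$ cannot stay inside $C$, so it meets the ring of $C$.

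Djidjev's theorem [18] states that a planar graph with nonnegative vertex weights and costs has an efficiently computable separator of cost $O\big((\sum\text{cost}^2)^{1/2}\big)$ that leaves at most $2/3$ of the weight on each side. Apply it with the squared costs as weights. All large subgraphs that avoid the separator lie on one side, so we can recurse on that side. The costs form a geometric series. We obtain a set $H$ of cost $O(\sqrt K)$ that meets every large subgraph.

*The pieces.* Call a noncentral cluster $C$ *open* if the ring of every $C'\succeq C$ meets $H$ and is not thin. The central and open clusters form a closed set $S_0$ of size $O(\sqrt K+J)$.

Call the $\preceq$-maximal clusters that are not open *blocks*. The ring of a block either avoids $H$ or is a single thin arc in $H$. A block $C$ of the second kind gives the piece $\hat C$. For each component of $\Gamma-H$, unite the sets $\hat C$ of the blocks whose rings it contains into one piece. All pieces have measure below $1/2$, and each cluster outside $S_0$ lies in one of them.

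Consider a link $(e,i)$, with $e=uv$, whose ends are outside $S_0$ and in different pieces. Follow $e$ from the ring of the block enclosing $u$ to that of the block enclosing $v$. All rings met, including these two, have level at least $i$. Some arc met belongs to $H$, since otherwise the two blocks would lie in one piece. The load of that crossing includes the link.

The links for which this crossing is not heavy have total weight at most the cost of $H$. If it is heavy, add to $S_0$ all clusters of level at least $i_e$ that contain $u$. At most $\operatorname{sp}(e,i_e)$ of them are new, because a cluster containing both $u$ and $v$ is already in $S_0$. The links on $e$ below level $i_e$ have total weight less than 1. The cost of the arc pays for both amounts. The enlarged set is the required $S$. ∎

### C. Proof of Theorem 2

Apply Lemma 1 independently with $\rho=2^j$ for $0\le j\le J$, and let $E_j$ be the set of cut lines. The level-$j$ clusters are the components of $G-\bigcup_{i\ge j}E_i$.

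**Step 1: representatives.** Let $M$ range over the powers of two in $[1,n]$. Around each bus, take the smallest ball with at least $M$ buses. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. Let $P_M$ consist of the centers kept for all $M'\ge M$, and put $D_M(v)=\operatorname{dist}(v,P_M)$. Then $|P_M|\le2n/M$ and $P_1=V$. Also,

$$\text{a ball around $v$ of radius below $D_M(v)/2$ has fewer than $M$ buses.}\tag{4}$$

Order the buses so that every $P_M$ is an initial segment. Put $X_0=V$. Obtain $X_{j+1}$ by scanning $X_j$ in this order and keeping the points farther than $2^{j+1}$ from all points already kept. Every bus is then within $2^{j+1}$ of a point of $X_j$ that does not come after it. Let $\pi_j(a)$ be the first point of $X_j$ within $3\cdot2^j$ of $a$. It follows that

$$D_M(a)\le2^j\quad\Longrightarrow\quad\pi_j(a),\pi_{j+1}(a)\in P_M.\tag{5}$$

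**Step 2: wires and their weight.** A *wire* has an origin, a scale, a walk and a *support* of buses. There are two kinds.

- For a hub $h$ of scale $j$ whose region meets $X_j$, call the first point of $X_j\cap R_h$ its *root*. Each other point $x$ of this set is the origin of a wire of scale $j$. Its walk runs through $v_h$ to the root along shortest paths in $R_h$. Its support is $\{a:x\in\{\pi_j(a),\pi_{j+1}(a)\}\}$. Wires with empty support are omitted.
- Each line is a wire of scale 0. Its origin is one of its ends, and its support is the ball of radius $r+1$ around the origin.

A wire of scale $j$ supplies the links $(e,j)$ of positive span along its walk. For a wire with origin $x$, put $w_M=\min(1,|\text{support}|/M)$. Let $i_M$ be the largest $i\ge j$ with $2^{i+c}\le D_M(x)$, or $j$ if there is none. Define

$$K_M=\sum_{\text{links}}w_M\operatorname{sp}(e,i_M)^3.$$

We claim that

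$$\mathbb E K_M=O(n/M).\tag{6}$$

We have $\operatorname{sp}(e,i)^3\le\sum_{i'\ge i}(i'-i+1)^3\mathbf 1[e\in E_{i'}]$. By Lemma 1(4) and independence of the scales, the hub wires with origin $x$ and scale $j$ contribute $O(w_M2^{j-i_M})$ in expectation. Likewise, the line wires contribute $O(n/M)$ in total, since their supports have bounded size.

Suppose that $x\notin P_M$. Every $a$ in the support has $D_M(a)>2^j$ by (5), and $D_M(a)\le D_M(x)+6\cdot2^j$. Thus $2^{j-i_M}=O(2^j/D_M(a))$. A bus $a$ supports at most two origins per scale. Summing over the scales with $2^j<D_M(a)$ gives $O(1/M)$ per bus.

Suppose that $x\in A_j:=P_M\cap X_j$. The root of any of its wires is another point of $A_j$ within $2\Lambda2^j$. Points of $A_{j+c}$ are more than $4\Lambda2^j$ apart, so origins in $A_{j+c}$ have distinct roots outside $A_{j+c}$. There are therefore at most $2|A_j\setminus A_{j+c}|$ origins in $A_j$. The sum over $j$ is at most $2c|P_M|$. This proves (6).

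Put $\bar K_M=\sum_{M'\le M}(M'/M)^2K_{M'}$. This too is a sum over links, and for any set of links,

$$K_M\le\bar K_M,\qquad\bar K_{M/2}\le4\bar K_M.$$

By (6) and Markov's inequality, an expected constant number of trials gives an outcome with

$$\sum_MM\bar K_M=O(n\log n).\tag{7}$$

Fix that outcome, and let $N$ be a sufficiently large constant multiple of $\log n$.

**Step 3: a tree decomposition.** Let $\mathcal H$ be the graph on the clusters whose edges are the links and the parent–child pairs. To *delete* a wire means to remove its links and discard its support. We discard at most $\eta n$ buses and obtain a tree decomposition of the remaining graph into closed bags of size $O(N)$.

A *task* is a pair $B\subseteq\mathcal A$ of closed sets of clusters. Its links are the remaining links with both ends in $\mathcal A$, but not both in $B$. Start with all clusters and $B=\{V\}$, and process the values of $M$ in decreasing order. At stage $M$, every current task will have $\bar K_M\le4N^2$. For the first stage this follows from (7).

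Split each task with $\bar K_M>N^2$ as follows. Let $\nu$ be the average of two probability measures. The first puts the contribution of each link to $\bar K_M$ on both ends of its line. The second puts equal mass on one bus from each cluster in $B$. Apply Lemma 2 to the links of the task, raised to their levels $i_M$ and weighted by $w_M$. Replace $S$ by $S\cap\mathcal A$. Then $|S|=O(N)$. Delete a wire if

(a) one of its raised links is among those in Lemma 2(2), or

(b) its level $i_M$ exceeds its scale, and one of its raised links has an end in $S$.

Rule (a) discards $O(NM)$ buses, because the weights involved are below 1. For rule (b), fix $C\in S$ of level $i$ and the origin $x$ of one wire deleted because of $C$. The bounds on walks, supports and cluster diameters place the supports of all such wires within $8\Lambda2^i$ of $x$. Since $D_M(x)\ge2^{i+c}$, (4) shows that they contain fewer than $M$ buses. So rule (b) also discards $O(NM)$ buses.

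Every remaining link of the task now has an end in $S$ or both ends in one piece. The same holds for parent–child pairs. Give the task the bag $B\cup S$. For each piece $Z$ containing a cluster of $\mathcal A\setminus(B\cup S)$, create the child task

$$\mathcal A_Z=S\cup\{C\in\mathcal A:C\subseteq Z\},\qquad B_Z=S\cup(B\cap\mathcal A_Z).$$

Both sets are closed. Different children share only clusters of $S$, and they share no links. Each of the two measures gives $Z$ mass at most $1/8$. Hence $|B_Z|\le|B|/8+O(N)$, and a child inherits at most a quarter of $\bar K_M$. This maintains $|B|=O(N)$ and the bound required at the next stage.

Stage $M$ splits at most $\bar K_M/N^2$ tasks, where $\bar K_M$ now counts all links. By (7), the total number of discarded buses is $O(n\log n/N)\le\eta n$.

At $M=1$, all weights equal 1 and no link is raised, so splitting deletes nothing. Keep splitting until no task has links. A final task receives the bag $B$. Below it, following the cluster hierarchy, place a bag for each $C\in\mathcal A\setminus B$, consisting of $B$, $C$ and the ancestors of $C$. This completes the decomposition. It has polynomially many bags, since the recursion has depth $O(\log n)$ and tasks of equal depth have disjoint nonempty sets $\mathcal A\setminus B$.

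**Step 4: probes.** Let $V^*$ be the set of buses not discarded. Attach probes to clusters as follows.

- Each cluster has its own probe, at its level and sited at one of its buses. The probe of $V$ is the reference.
- A hub of scale $j$ that has a root is a probe of level $j$. Attach it to the level-$j$ clusters that contain its root or meet one of its remaining wires.
- Attach a bus to each level-0 cluster that it reaches by remaining line wires of total length at most $r$.

The clusters of each probe are connected in the remaining part of $\mathcal H$. Replacing clusters by their probes therefore gives a probe tree.

A level-$j$ cluster has $O(1)$ probes, all sited within $O(2^j)$ of its parent's own probe. Given the value of that probe, (2) leaves $O(1)$ values for each of them. Bags are closed, so a bag has $2^{O(N)}=n^{O(1)}$ states. This proves part 1. All buses within distance $r$ of $a\in V^*$ are attached to the level-0 cluster of $a$. This proves part 2. By the choice of $\gamma$, it also proves part 3 when $\operatorname{dist}(a,b)\le r$.

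Let $x\in\{\pi_j(a),\pi_{j+1}(a)\}$ for some $a\in V^*$. No hub wire with origin $x$ and scale $j$ was deleted. Since bags are closed, $x$ shares a bag with every hub of scale $j$ whose region contains it. For two such points $x,y$ within distance $3r2^j$, Lemma 1(2) and (2) give

$$|z_x-z_y|\le\operatorname{dist}(x,y)+21\cdot2^j.$$

In particular, $|z_{\pi_i(a)}-z_{\pi_{i+1}(a)}|\le30\cdot2^i$. Together with $|z_a-z_{\pi_0(a)}|\le4$, this gives $|z_a-z_{\pi_j(a)}|\le30\cdot2^j$. Now let $a,b\in V^*$ satisfy $r2^j\le\operatorname{dist}(a,b)<r2^{j+1}$. Passing through $\pi_j(a)$ and $\pi_j(b)$ yields

$$|z_a-z_b|\le\operatorname{dist}(a,b)+(60+6+21)2^j\le(1+\eta)\operatorname{dist}(a,b).\qquad∎$$

### D. Proof of Theorem 1 and Corollary 1

Windows have bounded length, so Theorem 2 bounds the size of the LP by $Tn^{O(1)}$. By splicing with the all-off schedule, the definition of $g_v^W$ may be restricted to schedules that are off outside a bounded neighborhood of $W$. Each objective coefficient is thus the minimum of boundedly many convex quadratic programs. The function $g_v^W$ is $\lambda$-Lipschitz in the $\ell_1$ norm and is $O(|W|)$ on bounded outflows.

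Round the angles of an optimal solution of (1), and put unit mass on the resulting states. Each estimated outflow is wrong by at most $\beta^2\gamma/\ell_{\min}\le\beta^2\eta$. All costs are nonnegative, so (3) is at most OPT.

Conversely, distributions with matching marginals on a tree decomposition extend to a joint distribution: sample the root, then each child conditionally on the probes shared with its parent. An optimal LP solution thus gives assignments $z_t$, one per period, whose objective value is LP. Define the extension [19]

$$\theta_{v;t}=\min_{a\in V^*}\Big(\frac{z_{a;t}}{1+\eta}+\operatorname{dist}(a,v)\Big).$$

It is 1-Lipschitz, so all line limits hold. By Theorem 2(3), it equals $z_{a;t}/(1+\eta)$ on $V^*$. Outflows therefore differ from their estimates by $O(\eta)$, except at the $O(\eta n)$ buses that are discarded or have a discarded neighbor.

At each bus, choose an optimal schedule for each window under these flows, and splice consecutive schedules. Splicing affects an $O(\eta)$ fraction of the periods, at cost $O(1)$ each. The total cost is at most $\mathrm{LP}+O(\eta nT)$, where this last constant depends only on $\beta$. Choosing $\eta$ small enough proves Theorem 1.

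Under the hypotheses of Corollary 1, each unit of demand is either generated or counted as imbalance. Hence $\mathrm{OPT}\ge nT/\beta^2$, and Theorem 1 with accuracy $\varepsilon/\beta^2$ proves the corollary. ∎

### E. Proof of Theorem 3

Write $\varphi$ and $\psi$ for the angles at grid buses in periods 1 and 2. For the unit in an active cell, put $\alpha=2x_1-1$ and $\alpha'=2x_2-1$. Its switching cost equals its total output plus $\frac32(\alpha-\alpha')^2$. Thus the objective equals total generation plus $2\sum s+\frac32\sum(\alpha-\alpha')^2$.

*The local SDP.* Take parameters with $\sigma_1+\sigma_2=1$. Let $\varphi$ be constant along columns, with horizontal slope $\sigma_k$ in active band $k$ and slope $-1$ in the passive bands. These slopes sum to zero around the cylinder. At height $j$ and column distance $m$ from the nearest active band $k$, let $\psi=\sigma_kj\max(0,1-m/L)$.

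Set $\alpha=\alpha'=\sigma_k$ in band $k$, keep the grid units on, and determine the middle angles and grid outputs by zero imbalance. Every variable is affine in $(\sigma_1,\sigma_2)$, and all linear equations hold. Let $\sigma_1=\pm1$ be random with mean $1/2$. Then $\sigma_2$ also has mean $1/2$ and second moment 1. The expectation is a lifted point of cost $\mathcal D$.

In a ball of radius $L/2$, the variables $(x,p,s,f)$ depend on only one $\sigma_k$. Their first two moments are therefore those of a mixture of the patterns $\sigma_k=\pm1$. Both patterns respect the limits there and extend to feasible solutions of (1). For the other active band, use the slope $1-\sigma_k\in\{0,2\}$ in period 1 and the parameter 0 in period 2. Give its middle buses the average angle of their neighbors, and pay for the imbalances. Every valid quadratic inequality on the ball is thus satisfied.

*The strengthened SDP.* Suppose that feasible lifted points have cost at most $\mathcal D+o(L^2)$ along a sequence $L\to\infty$. Generation is at least $\mathcal D-\sum s$, so

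$$\tilde{\mathbb E}\Big[\sum s+\sum(\alpha-\alpha')^2\Big]=o(L^2).\tag{8}$$

Use the seminorm $\|g\|=(\tilde{\mathbb E}g^2)^{1/2}$ on affine forms. If $|g|\le g'$ and $|h|\le A$ follow from the linear constraints, with $A$ constant, then the products give $|\tilde{\mathbb E}gh|\le A\,\tilde{\mathbb E}g'$. In particular, each flow has seminorm at most its rating.

At a middle bus with demand 2, the inflows satisfy $|f-f'|\le2-f-f'\le s$. The angle difference $g$ across that side thus has $\|g\|^2\le2\tilde{\mathbb E}s$. At an active diagonal bus in period 1, let $f$ and $f'$ be the outflows rated 2 and 1. Then

$$\tfrac14\|f-2\alpha\|^2+\tfrac12\|f'-\alpha\|^2\le\tilde{\mathbb E}\,\alpha(3\alpha-f-f')\le\tilde{\mathbb E}s.$$

So the diagonal angle difference $f-f'$ is close to $\alpha$. The same holds in period 2 with $\alpha'$, and in passive cells in period 1 with $-1$.

By (8), the following *defects* have average seminorm $o(1)$:

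- the vertical differences of $\varphi$;
- the horizontal differences of $\psi$ in active cells;
- the diagonal differences of $\varphi$ and of $\psi$, minus $\alpha$, in active cells;
- the diagonal differences of $\varphi$, plus 1, in passive cells.

Let $\bar\alpha_k$ be the average of $\alpha$ over active band $k$. Summing the diagonal differences of $\varphi$ over the cylinder gives $\|\bar\alpha_1+\bar\alpha_2-1\|=o(1)$.

By averaging, choose a rectangle that covers a $1-o(1)$ fraction of band $k$ and whose boundary defects have total seminorm $o(L)$. Let $\Delta\varphi$ be the increase of $\varphi$ along its bottom, and $\Delta\psi$ the increase of $\psi$ along its left side. Summing diagonal differences over the rectangle gives

$$\|\Delta\varphi-6L\bar\alpha_k\|=o(L),\qquad\|\Delta\psi-L\bar\alpha_k\|=o(L).$$

Under the map $(\varphi,\psi)$, the signed area of a cell is half the determinant of its two diagonals. Up to defects, these are $(\alpha,\alpha)$ and $(-\alpha,\alpha)$. By the Cauchy–Schwarz inequality, $\tilde{\mathbb E}$ of the total area is $6L^2+o(L^2)$.

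The total area is also, as a polynomial identity, the sum of $\frac12(\varphi_u+\varphi_v)(\psi_v-\psi_u)$ around the boundary. Up to boundary defects, $\varphi$ is constant on the vertical sides and $\psi$ on the horizontal sides. Its value is therefore $\tilde{\mathbb E}\,\Delta\varphi\,\Delta\psi+o(L^2)$. It follows that $\tilde{\mathbb E}\bar\alpha_k^2=1+o(1)$ for $k=1,2$, and hence

$$\tilde{\mathbb E}(1-\bar\alpha_1)(1-\bar\alpha_2)=-\tfrac12+o(1).$$

The left side is a nonnegative combination of products of the constraints $x\le1$ for units in the two active bands. This is a contradiction. Since $\mathcal D=\Theta(L^2)$, the theorem follows. ∎
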